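# *How Short Can the Magic Word Be?* Optimal Prompt Control of Lipschitz Transformers with Sampled Chain-of-Thought

Claude

*Autonomous unpublished manuscript*

## Abstract

The Self-Attention Control Theorem of Bhargava et al. implies that, for bounded token norms, correcting a fixed misalignment in an attention head takes $\Omega(m)$ control tokens when $m$ tokens are imposed. We determine how far this cost can fall when a transformer samples a chain of thought before answering. We consider causal softmax transformers of fixed depth $L$ with Lipschitz token-wise maps, bounded scores that depend on position only through offsets, and a fixed positive temperature.

We construct such a transformer that can be steered from **every** sufficiently long imposed state by a prefix of $O(\sqrt m/(\log m)^{L-1})$ tokens. The prefix brings a later output token within a prescribed error of any distribution over a set of answer tokens. The readout time is polynomial in $m$ and depends on the imposed state, but not on the target. The model uses auxiliary tokens and a general Lipschitz readout, which can be replaced by a polynomial-size ReLU network on any finite context window.

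For every transformer in the class, this order of prompt length is necessary from every imposed state. Attaining it requires $m^{1+\Omega(1)}$ generated tokens.

## 1 Introduction

Bhargava, Witkowski, Looi and Thomson [1] treat a language model as a control system. A prompt $\mathbf u$ is placed before an imposed state $\mathbf x_0$, and the aim is to reach a desired output with few prompt tokens. Their theorem limits the reachable outputs of one attention head. Their open problems include extending the analysis to transformer blocks, controlling output distributions, and understanding the control properties of chain-of-thought.

These problems concern three resources:

1. **Prompt length.** The $k$ control tokens compete for attention with the $m$ imposed tokens.
2. **Depth.** Later layers read the prompt both directly and through the imposed tokens.
3. **Generation time.** A small change in the sampled tokens feeds back into the state, where it may grow.

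Generation can amplify a prompt, but it also adds sampling noise. Moreover, the imposed state may be a chain of thought that has already settled on the wrong answer. It is therefore unclear whether any model can be controlled from all imposed states by $o(m)$ tokens. We construct one and show that its prompt length is optimal.

### 1.1 Contribution

We work with the Lipschitz transformers of Definition 3.1, sampled at positive temperature. The task is to select among two or more answers at a common readout time, with a fixed failure probability below $1/2$. Constants may depend on the model and on that probability.

| Readout | Necessary for every model, from every state | Sufficient for our example, from every state |
|---|---|---|
| Immediate | $\Omega(m)$ | $O(m)$ |
| After a chain of thought | $\Omega(\sqrt m/(\log m)^{L-1})$ | $O(\sqrt m/(\log m)^{L-1})$ |

The main result is the example, Theorem 5.2. Its token frequencies follow a chaotic flow that amplifies a small displacement from any initial condition. It also covers every intermediate prompt length $k$, using $O(m(m/k)^{C})$ generated tokens. Corollary 4.2 shows that a power law of this form is necessary.

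Proposition 4.3 identifies a price of optimal control. With prompts of the optimal order, no model in the class can be steered from every state to a *permanent* answer of the controller's choice.

## 2 Related Work

**Reachability by prompting:** Soatto et al. [2] and Bhargava et al. [1] introduced control-theoretic accounts of prompting. Other work studies the expressiveness of soft prompts [3, 4] and the number of outputs a transformer can produce [5]. Our question is how the length of a discrete prompt must grow with the imposed state when the output is read after sampling.

**Dilution of a prompt:** Hahn [6] bounded the influence of one token under unmasked soft attention. Chowdhury [7] computed the logarithmic advantage of early positions under repeated causal averaging. The closest earlier result is due to Xiang [8]. It shows that a prompt of length $k$ changes the hidden state after $t$ further, fixed tokens by $O(k(\log t)^{L-1}/t)$, and that uniform attention attains this rate.

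Lemma A.1 is Xiang's recursion, extended to continuations that differ. Our square-root lower bound follows from it by a standard relative-entropy argument. The hidden-state estimate leaves open whether so weak an influence can be turned into reliable control, which is what our example establishes.

**Generation as a dynamical system:** Long generations have been analyzed through the slow evolution of their token frequencies [9, 10], and chaos in language models is investigated in [11, 12]. Our example combines three older ideas:

- Urn processes can be shadowed by trajectories of a differential equation [13].
- Chaos lets small perturbations reach distant targets [14].
- A piecewise linear map of Adler and Veselov is a folded automorphism of the torus, as shown by Spalding and Veselov [15].

We prove the versions we need. The additional work is to obtain control from every initial condition with only a constant-factor margin over the noise.

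## 3 Control Theory for Chain-of-Thought

**Notation:** The vocabulary $\mathcal V$ is finite, and $+$ denotes concatenation of token sequences. We write $\mathbb P_{\mathbf x}$ for the law of the infinite continuation $y_1,y_2,\dots$ sampled from state $\mathbf x$. Total variation distance is denoted $\mathrm{TV}$, and relative entropy $\mathrm{KL}$. Positive constants $c,C$ may change from line to line. They never depend on $k,m,T,\mathbf u$ or $\mathbf x_0$.

**Definition 3.1 (Lipschitz Transformer).** A Lipschitz transformer of depth $L$ embeds token $x_t$ as $h^0_t=E(x_t)$. Each head of layer $\ell$ computes

$$
o_t=\frac{\sum_{i\le t}\exp\big(S_{t-i}(h^{\ell-1}_t,h^{\ell-1}_i)\big)\,V(h^{\ell-1}_i)}{\sum_{i\le t}\exp\big(S_{t-i}(h^{\ell-1}_t,h^{\ell-1}_i)\big)},
$$

using its own score maps $S_j$ and value map $V$. A map $F^\ell$ computes $h^\ell_t$ from $h^{\ell-1}_t$ and the head outputs. The next token is sampled from $\operatorname{softmax}(R(h^L_t))$.

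The maps $V,F^\ell,R$ are Lipschitz on bounded sets. The maps $S_j$ are bounded and Lipschitz on bounded sets, uniformly in $j$.

This definition allows residual connections, the usual feed-forward blocks, normalization with a positive stabilizer, and rotary encodings. Any fixed positive temperature can be absorbed into $R$. It excludes greedy decoding, absolute position embeddings, sliding windows and unbounded positional biases.

**Definition 3.2 (Delayed $k$-$\epsilon$ Controllability).** Fix a set of answers $\mathcal A\subseteq\mathcal V$. A state $\mathbf x_0$ is *$k$-$\epsilon$ controllable at time $T$* if, for every $y\in\mathcal A$, there is a prompt with $|\mathbf u|\le k$ and

$$
\mathbb P_{\mathbf u+\mathbf x_0}(y_T=y)\ge1-\epsilon.
$$

Immediate generation is the case $T=1$. Larger $T$ gives the delayed readout used to model chain-of-thought in [1]. Here $\epsilon$ measures sampling failure, whereas in [1] it measures a fraction of a dataset. We require one $T$ for all answers, since otherwise the readout time would itself be a control input.

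## 4 The Chain-of-Thought Control Theorem

### 4.1 Preliminaries

The theorem of [1] excludes a target when its misalignment with the unprompted output exceeds $k\gamma_i$. The denominator of $\gamma_i$ is a sum of $m$ exponentiated scores. For bounded token norms, the threshold is therefore $O(k/m)$.

At depth $L$, the corresponding quantity is the *leverage*

$$
\lambda=\frac km\Big(1+\log\frac mk\Big)^{L-1},\qquad 1\le k\le m.
$$

### 4.2 The theorem and its motivation

A prompt changes each of the next $m$ token distributions by $O(\lambda)$. Sampling changes their empirical average by about $m^{-1/2}$. This suggests that control requires $\lambda$ to exceed $m^{-1/2}$, however long generation continues.

**Theorem 4.1 (Chain-of-Thought Control Theorem, proved in Appendix A).** *For every Lipschitz transformer there is a constant $C$ with the following property. If $|\mathbf x_0|=m$, $1\le k\le m$ and $|\mathbf u|\le k$, then*

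$$
\mathrm{KL}(\mathbb P_{\mathbf u+\mathbf x_0}\,\|\,\mathbb P_{\mathbf x_0})\le C\lambda^2m. \tag{1}
$$

*For every $T\ge1$, the laws of $y_T$ under these two measures have total variation distance at most*

$$
C\lambda\,(1+T/m)^C. \tag{2}
$$

**Corollary 4.2.** *Fix a Lipschitz transformer of depth $L$, at least two answers, and $\epsilon<1/2$. If a state of length $m\ge2$ is $k$-$\epsilon$ controllable at time $T$, then*

$$
k\ \ge\ c\max\left\{\frac{\sqrt m}{(\log m)^{L-1}},\ \frac{m}{(1+T/m)^{C}}\right\}.
$$

**Proof Summary:** The influence of the prompt on successive token distributions is square-summable, which gives (1). For (2), we couple the prompted and unprompted generations and bound the rate at which disagreements accumulate.

**Discussion of Theorem 4.1:** The linear cost implied by [1] persists at every fixed depth whenever $T=O(m)$. A natural attempt to improve on it is a model that amplifies an initial preference and then keeps it. The next result shows that this cannot attain the optimal cost from all states.

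Let $E_y$ be the event that the frequency of $y$ in the continuation has lower limit greater than $1/2$.

**Proposition 4.3 (Permanent Answers, proved in Appendix A).** *Fix a Lipschitz transformer of depth $L$ and two distinct tokens. For one of them, say $y$, there are states $\mathbf x^{(m)}\in\mathcal V^m$ such that, for every $K>0$,*

$$
\max_{|\mathbf u|\le K\sqrt m/(\log m)^{L-1}}\mathbb P_{\mathbf u+\mathbf x^{(m)}}(E_y)\longrightarrow0\qquad(m\to\infty).
$$

## 5 An Optimally Controllable Transformer

### 5.1 Methods

Fix $n\ge5$. Let $\Delta=\{a\in\mathbb R^n:a_j\ge0,\ \sum_ja_j\le1\}$, and let $\bar a$ be its barycenter. The construction uses the following flow.

**Lemma 5.1 (Steering Flow, proved in Appendix B).** *Let $\pi_1,\dots,\pi_J$ be distinct interior points of $\Delta$, and let $\delta>0$. There are constants $c,C$ and a globally Lipschitz vector field $G$ on $\mathbb R^n$, with flow $\phi_s$, satisfying the following.*

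1. *$G(z)=\bar a-z$ outside a compact set $\mathcal K\subset\operatorname{int}\Delta$.*
2. *Let $B$ be any ball of radius $r\le1$ centered in $\{|z|\le2\}$. There is a time $0\le S\le C(1+\log(1/r))$ such that, for each $i$, the ball $B$ contains a ball of radius $cr$ whose image under $\phi_S$ lies within $\delta$ of $\pi_i$.*

The inner ball is a fixed fraction of the outer ball at every scale. This is what lets the prompt overcome sampling noise without an extra logarithmic loss.

**Vocabulary:** There are $n$ answer tokens $\mathcal A=\{1,\dots,n\}$ and $2n$ auxiliary tokens $j^+,j^-$. Choose $\mu>0$ so that the closed ball of radius $2\mu$ about $\bar a$ lies in $\operatorname{int}\Delta$. With $e_j$ denoting the standard basis, give each token two features:

$$
e(j)=e_j,\quad f(j)=0,\qquad e(j^\pm)=0,\quad f(j^\pm)=\pm\mu e_j.
$$

**Attention layers:** Each layer has one head with all scores zero. The heads write the following averages into separate coordinates of the residual stream:

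$$
a_t=\frac1t\sum_{i\le t}e(x_i),\qquad b^\ell_t=\frac1t\sum_{i\le t}b^{\ell-1}_i,\qquad b^0_i=f(x_i).
$$

The first layer computes $a_t$ and $b^1_t$. Layer $\ell\ge2$ computes $b^\ell_t$.

**Readout:** Given $\epsilon>0$, choose $\pi_1,\dots,\pi_J$ so that every distribution on $\mathcal A$ is within $\epsilon/5$ of one of them in $\ell_1$. Take $G$ from Lemma 5.1 with $\delta=\epsilon/(5\sqrt n)$. For a sufficiently small constant $\eta>0$, set

$$
z_t=a_t+\eta\sum_{\ell=1}^Lb^\ell_t,\qquad p_t=a_t+\eta\big(G(z_t)+b^L_t\big). \tag{3}
$$

The model emits answer $j$ with probability $(p_t)_j$. It divides the remaining probability equally among the auxiliary tokens.

### 5.2 Results

**Theorem 5.2 (Optimal Control from Every State, proved in Appendix C).** *Let $L\ge1$, $n\ge5$ and $0<\epsilon<1/2$. The construction above is a Lipschitz transformer of depth $L$, and there is a constant $C$ with the following property. Suppose that*

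$$
m\ge C,\qquad \frac{C\sqrt m}{(\log m)^{L-1}}\le k\le m.
$$

*For every $\mathbf x_0\in\mathcal V^m$ there is a time $T\le Cm(m/k)^C$ such that, for every distribution $\pi$ on $\mathcal A$, some $\mathbf u\in\mathcal V^k$ satisfies*

$$
\mathrm{TV}\big(\mathbb P_{\mathbf u+\mathbf x_0}(y_T\in\cdot),\,\pi\big)\le\epsilon.
$$

*In particular, $\mathbf x_0$ is $k$-$\epsilon$ controllable at time $T$. At time $T=1$, prompts of length $O(m)$ achieve the same accuracy.*

The imposed state is arbitrary and may contain auxiliary tokens. One model serves all lengths $m$.

**Remark 5.3 (ReLU Readout, proved in Appendix C).** For any context window $W$, the readout can be replaced by a ReLU network with $W^{O(1)}$ units. The conclusion of Theorem 5.2 then holds whenever $k+m+T\le W$. The Lipschitz constant of this network is independent of $W$, as are the constants in Theorems 4.1 and 5.2.

**Proof Summary:** The prompt can place $z_{k+m}$ almost anywhere in a ball of radius comparable to $\lambda$. The term $b^L_t$ in (3) cancels the drift of the auxiliary averages, so $z_t$ then follows the flow of $G$ in logarithmic time. For small $\eta$, all subsequent sampling noise amounts to an error of order $m^{-1/2}$ in the initial condition. Lemma 5.1 tolerates this error once $\lambda\sqrt m$ exceeds a constant.

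## 6 Discussion

For Lipschitz transformers, the linear control cost implied by [1] holds at every fixed depth and for chains of thought of linear length. Longer sampled chains can lower it to order $\sqrt m/(\log m)^{L-1}$, and no further.

These statements are asymptotic. Their constants can depend exponentially on depth and score bounds, and we do not claim that trained models use our mechanism. Several questions remain:

- **A Fixed Feed-Forward Network:** Can one finite ReLU readout give Theorem 5.2 at all lengths?
- **A Fixed Thinking Budget:** Can the readout time be chosen from $m$ and $k$ alone?
- **Permanent Control:** What prompt length is needed to select a permanent answer from every state?

## Appendix A: Limits on Controllability

**Notation:** Let $\mathsf M$ be the averaging operator $(\mathsf Mv)_t=t^{-1}\sum_{i\le t}v_i$. For $\ell\ge1$, put

$$
\lambda_\ell(t)=\begin{cases}1,&t\le k,\\ (k/t)(1+\log(t/k))^{\ell-1},&t\ge k.\end{cases}
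$$

Thus $\lambda=\lambda_L(m)$. We have $\lambda_\ell\le\lambda_{\ell+1}$. Since $\sum_{k<i\le t}1/i\le\log(t/k)$, we also have $\mathsf M\lambda_\ell\le\lambda_{\ell+1}$.

For $k\le s\le t$, the inequality $1+\log(t/k)\le(1+\log(s/k))(1+\log(t/s))$ gives

$$
\lambda_L(t)\le C\lambda_L(s)(s/t)^{3/4}. \tag{4}
$$

### A.1 Influence on one token

**Lemma A.1.** *Let $|\mathbf u|\le k$ and $\mathbf x,\mathbf x'\in\mathcal V^t$. Put $\delta_i=\mathbf 1[x_i\ne x'_i]$. The logit vectors after $\mathbf u+\mathbf x$ and after $\mathbf x'$ differ by at most*

$$
C\Big(\lambda_L(t)+\delta_t+\sum_{i\le t}\delta_i/i\Big).
$$

*Proof.* Attention outputs are convex combinations of values. By induction on the layer, all hidden states, values, scores and logits are therefore bounded independently of length.

Let $D^\ell_i$ be the distance between the layer-$\ell$ states at $x_i$ and $x'_i$. Then $D^0\le C\delta$.

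Consider one head at $x_i$. The prompt receives total weight at most $C\lambda_1(i)$. Deleting its keys and renormalizing changes the output by at most $C\lambda_1(i)$.

The remaining $i$ keys have the same offsets in both runs. At key $j$, the scores differ by at most $C(D^{\ell-1}_i+D^{\ell-1}_j)$, and the values differ by at most $CD^{\ell-1}_j$. Along the linear interpolation between the runs, every attention weight is at most $C/i$. The derivatives of the output with respect to any one score or value are thus at most $C/i$. Applying $F^\ell$ gives

$$
D^\ell\le C\big(D^{\ell-1}+\mathsf MD^{\ell-1}+\lambda_1\big).
$$

By induction, $D^L\le C(\lambda_L+\sum_{j=0}^L\mathsf M^j\delta)$. Every entry in column $i$ of $\mathsf M$ is at most $1/i$, and further averaging preserves this bound. Applying $R$ finishes the proof. ∎

### A.2 Proof of Theorem 4.1

If two logit vectors differ by at most $d$ in each coordinate, their softmax distributions have relative entropy at most $d^2/2$. Indeed, the second derivative of log-sum-exp along the segment joining them is a variance, and is at most $d^2$.

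Apply Lemma A.1 with $\mathbf x=\mathbf x'$. The chain rule for relative entropy and (4) give

$$
\mathrm{KL}(\mathbb P_{\mathbf u+\mathbf x_0}\,\|\,\mathbb P_{\mathbf x_0})\le C\sum_{t\ge m}\lambda_L(t)^2\le C\lambda^2m.
$$

This proves (1).

For (2), couple the two generations maximally at each step. Index tokens from the start of $\mathbf x_0$, and let $\delta_t$ indicate a disagreement. Thus $\delta_t=0$ for $t\le m$.

Because the logits are bounded, any two next-token distributions have distance at most $1-c_0$ for some $c_0>0$. Use this bound when $\delta_t=1$, and Lemma A.1 with (4) when $\delta_t=0$. For $t\ge m$ we obtain

$$
\mathbb E\delta_{t+1}\le(1-c_0)\mathbb E\delta_t+C\Big(\lambda+\sum_{m<i\le t}\frac{\mathbb E\delta_i}{i}\Big).
$$

Put $d_t=\max_{i\le t}\mathbb E\delta_i$. Taking maxima and absorbing the first term gives

$$
d_{t+1}\le C\Big(\lambda+\sum_{m<i\le t}d_i/i\Big).
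$$

Hence $d_{t+1}\le C\lambda\prod_{m<i\le t}(1+C/i)\le C\lambda(t/m)^C$. Taking $t=m+T-1$ proves (2). ∎

### A.3 Proofs of the consequences

*Proof of Corollary 4.2.* We may assume $1\le k\le m$. The prompts for two different answers give laws of $y_T$ at distance at least $1-2\epsilon$. One of these laws is therefore at distance at least $1/2-\epsilon$ from the unprompted law.

Pinsker's inequality and (1) give $\lambda\sqrt m\ge c$, which implies the first bound. Equation (2) gives $\lambda\ge c(1+T/m)^{-C}$. Since $\lambda\le C(k/m)^{3/4}$ by (4), the second bound follows. ∎

*Proof of Proposition 4.3.* Sample an infinite sequence from any one-token state, and let $\mathbf x^{(m)}$ be its first $m$ tokens. The event $E_y$ is unaffected by deleting a finite prefix. By Lévy's zero-one law, $\mathbb P_{\mathbf x^{(m)}}(E_y)$ therefore converges almost surely to the indicator of $E_y$.

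The events for the two tokens are disjoint. We can thus fix a sequence and one of the tokens for which the limit is zero.

For the prompt lengths in question, (1) is bounded independently of $m$. The result follows from the standard inequality

$$
P(E)\log\frac1{Q(E)}\le\mathrm{KL}(P\|Q)+\log2.\qquad∎
$$

## Appendix B: The Steering Flow

### B.1 A folded automorphism of the torus

The identities in this subsection are a form of those in [15]. Define

$$
\operatorname{tri}(\alpha)=1-2\operatorname{dist}(\alpha,2\mathbb Z),\qquad g(p,q)=|p+q|-|p-q|.
$$

The function $g$ is symmetric and is odd in each argument. For $\alpha,\beta\in[0,1]$, write $p=\operatorname{tri}\alpha$ and $q=\operatorname{tri}\beta$. Then

$$
\operatorname{tri}(\alpha+\beta)=|p+q|-1,\qquad \operatorname{tri}(\alpha-\beta)=1-|p-q|. \tag{5}
$$

By evenness and periodicity, for all real $\alpha,\beta$,

$$
\operatorname{tri}(\alpha+\beta)+\operatorname{tri}(\alpha-\beta)=g(\operatorname{tri}\alpha,\operatorname{tri}\beta). \tag{6}
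$$

For $\varphi\in\mathbb R^2$ and $w\in\mathbb R^3$, put

$$
\Pi(\varphi)=\big(\operatorname{tri}\varphi_1,\ \operatorname{tri}\varphi_2,\ \operatorname{tri}(\varphi_1+\varphi_2)\big),
$$

$$
\nu(w)=\max\{|w_1+w_2|-w_3,\ |w_1-w_2|+w_3\}.
$$

The map $\Pi$ is Lipschitz, $2\mathbb Z^2$-periodic and nowhere zero. The function $\nu$ is positively homogeneous and positive away from zero, so it is comparable to $|w|$. Averaging its two terms shows that $\nu(w)\ge\max(|w_1|,|w_2|)$.

By (5), every $w\ne0$ can be written as

$$
w=\nu(w)\Pi(\varphi),\qquad \varphi=\frac12\Big(1-\frac{w_1}{\nu(w)},\ \pm\Big(1-\frac{w_2}{\nu(w)}\Big)\Big)\in[-1,1]^2. \tag{7}
$$

The plus sign is valid when the first term attains the maximum in $\nu$, and the minus sign when the second does.

Let *shear $j$* add $(-1)^jg(\text{the other two coordinates})$ to coordinate $j$, with coordinates indexed modulo 3. Let $\Phi$ apply shears $1,\dots,6$ in order. We claim that

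$$
\Phi(\Pi(\varphi))=\Pi(A\varphi),\qquad A=\begin{pmatrix}5&8\\8&13\end{pmatrix}. \tag{8}
$$

To see this, set $\varphi_{j+2}=\varphi_j+\varphi_{j+1}$ and $\tau_j=\operatorname{tri}\varphi_j$. Equation (6) gives $\tau_{j+3}=g(\tau_{j+1},\tau_{j+2})-\tau_j$. The first three shears successively replace $\tau_1,\tau_2,\tau_3$ by $-\tau_4,-\tau_5,-\tau_6$. The next three replace these by $\tau_7,\tau_8,\tau_9$. Finally, $(\varphi_7,\varphi_8)=A\varphi$.

The symmetric matrix $A$ has eigenvalues $\kappa=9+4\sqrt5$ and $1/\kappa$. Its expanding eigenline has irrational slope.

### B.2 An autonomous flow

Let $\chi(s)=3s^2-2s^3$. For an integer $j$ and $\theta\in[j-1,j]$, define $H_\theta(w)$ to be $\chi'(\theta-j+1)$ times the displacement of $w$ under shear $j$.

The field $H$ is 6-periodic in $\theta$ and positively homogeneous in $w$. It is jointly Lipschitz for bounded $w$, because $\chi'(0)=\chi'(1)=0$. Solving $dw/d\theta=H_\theta(w)$ from $0$ to $6$ gives $\Phi$.

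The direction $\omega=w/|w|$ obeys

$$
\frac{d\omega}{d\theta}=X_\theta(\omega):=H_\theta(\omega)-\langle H_\theta(\omega),\omega\rangle\omega.
$$

Write a point of $\mathbb R^n$ as $z=(\zeta,w,v)\in\mathbb C\times\mathbb R^3\times\mathbb R^{n-5}$, with $\zeta=\rho_1e^{i\pi\theta/3}$ and $w=\rho_2\omega$. We call $\theta$ the *phase* and follow it as a real number along trajectories. Define $G_0$ by

$$
\dot\rho_i=\rho_i(1-\rho_i),\qquad \dot\theta=\rho_1\rho_2,\qquad \dot\omega=\rho_1\rho_2X_\theta(\omega),\qquad \dot v=-v. \tag{9}
$$

In Cartesian coordinates,

$$
\dot\zeta=\big(1-\rho_1+\tfrac{i\pi}3\rho_1\rho_2\big)\zeta,\qquad \dot w=(1-\rho_2)w+\rho_1\rho_2^2X_\theta(\omega).
$$

The degree-one homogeneous extension of a Lipschitz function on a sphere is Lipschitz. Applying this separately in $\zeta$ and $w$ shows that $G_0$ extends across $\rho_1\rho_2=0$ and is Lipschitz on bounded sets.

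Since $\rho^2(2-\rho)\le32/27$ for $\rho\ge0$, we have $\langle z,G_0(z)\rangle\le3-|z|^2$. Let $G_1$ equal $G_0$ on $\mathcal D=\{|z|\le2\}$ and equal $-z$ for $|z|\ge3$. In between, take a convex combination with coefficients linear in $|z|$.

The field $G_1$ is globally Lipschitz, and $\langle z,G_1(z)\rangle\le-1$ for $|z|\ge2$. Hence $\mathcal D$ is forward invariant and absorbs each bounded set in bounded time.

### B.3 Steering from every ball

**Lemma B.1.** *There is an absolute constant $C_0$ such that, for each $\delta\in(0,1)$, the following holds with $c,C$ depending only on $\delta$ and $n$. For every ball $B\subset\mathcal D$ of radius $r\le1$, there is a time $0\le S\le C(1+\log(1/r))$ with this property: for each unit vector $\omega^*\in\mathbb R^3$, some ball of radius $cr$ in $B$ is carried by the flow of $G_1$, at time $S$, to within $C_0\delta$ of $(1,\omega^*,0)$.*

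*Proof.* **Step 1: synchronize the phases.** Move the center of $B$ radially outward by $r/4$ in each of $\zeta$ and $w$, choosing any direction when that component is zero. The resulting point $z^\circ$ has $\rho_1^\circ,\rho_2^\circ\ge r/4$ and is within $r/2$ of the center.

For a small constant $\sigma$, let $Q\subset B$ be the box

$$
|\rho_1-\rho_1^\circ|,\ \|w-w^\circ\|_\infty,\ \|v-v^\circ\|_\infty\le\sigma r,\qquad |\theta-\theta^\circ|\le\sigma r/\rho_1^\circ.
$$

Rescale its coordinates $(\rho_1,\theta,w,v)$ affinely to a unit cube. Any subcube of side $h$ then contains a Euclidean ball of radius $c\sigma hr$ in the original space. Over $Q$, each of $\theta,\log\rho_1,\log\rho_2$ varies by $O(\sigma)$.

The radial equation in (9) gives

$$
\int_0^s\rho(t)\,dt=\log\big(1-\rho(0)+\rho(0)e^s\big).
$$

Two positive solutions $\rho,\hat\rho$ never cross, so

$$
\int_0^\infty|\rho(t)-\hat\rho(t)|\,dt=\big|\log(\rho(0)/\hat\rho(0))\big|.
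$$

Both radii stay at most 2. The phases of any two trajectories from $Q$ therefore differ by $O(\sigma)$ at all times. Fix $\sigma$ so that this difference is at most $\delta$.

**Step 2: restrict to one rational formula.** Equivalence of norms shows that a polynomial $P$ of bounded degree on a cube of side $h$ satisfies

$$
\max|\nabla P|\le (C/h)\max|P|. \tag{10}
$$

By looking near a maximizer of $|P|$, we find a subcube of side $ch$ on which $P\ge0$ throughout or $P\le0$ throughout.

Choose $\theta_1\in6\mathbb Z\cap[\theta^\circ+1,\theta^\circ+7)$. For a point of $Q$, solve $dw/d\theta=H_\theta(w)$ from its initial values up to phase $\theta_1$. Call the result $\tilde w$, and let $\varphi$ be its coordinates from (7).

This computation uses at most eight shears. The first may be partial, with a coefficient cubic in $\theta$. It involves a bounded number of sign tests: to locate $\theta$ between integers, to evaluate absolute values, and to evaluate the maximum in $\nu$. Once the earlier outcomes are fixed, each test concerns a polynomial of degree at most four in the cube coordinates.

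Apply the consequence of (10) to these tests in order. We obtain a subcube $Q'$, of side at least $c$, on which

$$
\varphi=P/\tilde\nu,\qquad \tilde\nu:=\nu(\tilde w),
$$

where $\tilde\nu$ and both components of $P$ are polynomials of degree at most four. The shears and their inverses fix zero and are uniformly Lipschitz. Thus $\tilde\nu$ is comparable to $\rho_2^\circ$ throughout $Q'$.

**Step 3: bound the distortion.** Let $\psi$ be the coordinate of $\varphi$ along a unit expanding eigenvector of $A$. Put $\Omega=\max_{Q'}\psi-\min_{Q'}\psi$. We claim that, in cube coordinates,

$$
\max_{Q'}|\nabla\psi|\le C\Omega,\qquad cr^3\le\Omega\le3. \tag{11}
$$

Write $\psi-\min\psi=P_1/\tilde\nu$. The polynomial $P_1$ satisfies $\max|P_1|\le\Omega\max\tilde\nu$. Apply (10) to $P_1$ and $\tilde\nu$. Since $\max\tilde\nu/\min\tilde\nu\le C$, the quotient rule gives the gradient bound.

The bound $\Omega\le3$ follows from $\varphi\in[-1,1]^2$.

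For the lower bound, fix all coordinates of $Q'$ except $w$. Shears preserve volume, so $\tilde w$ ranges over a set of volume at least $cr^3$. On the other hand, $\tilde w=\tilde\nu\,\Pi(\varphi)$, where $\tilde\nu\le C$ and $\varphi$ lies in a strip of width $\Omega$ inside $[-1,1]^2$. This Lipschitz image has volume at most $C\Omega$, proving (11).

**Step 4: expand and select.** The expanding eigenline has irrational slope. For sufficiently large $\ell_0>3$, every segment of length $\ell_0$ on it is therefore $\delta$-dense modulo $2\mathbb Z^2$.

Let $j$ be the least integer with $\kappa^j\Omega\ge\ell_0$. By (11),

$$
\kappa^j\ge\ell_0/3,\qquad \kappa^j\Omega\le\kappa\ell_0,\qquad j\le C(1+\log(1/r)).
$$

We take $\ell_0$ large enough, depending only on $\delta$, that $2e^{-j}\le\delta$.

Over $Q'$, the expanding coordinate of $A^j\varphi$ covers an interval of length at least $\ell_0$. It has Lipschitz constant at most $C\ell_0$. The contracting coordinate has magnitude at most $\sqrt2\kappa^{-j}\le\delta$.

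Given $\omega^*$, use (7) to choose $\varphi^*$ with $\Pi(\varphi^*)$ a positive multiple of $\omega^*$. There is then a subcube $Q''\subset Q'$, of side at least $c$, on which $A^j\varphi$ is within $3\delta$ of $\varphi^*$ modulo $2\mathbb Z^2$.

By (8) and homogeneity, every trajectory from $Q''$ has direction within $O(\delta)$ of $\omega^*$ when its phase is $\theta_1+6j$. The implied constant is absolute.

**Step 5: choose the time.** Let $S$ be the time at which the trajectory from $z^\circ$ has phase $\theta_1+6j$. This time does not depend on $\omega^*$. Both radii of that trajectory are at least $1/2$ after time $\log(4/r)$, so

$$
S\le\log(4/r)+4(6j+7)\le C(1+\log(1/r)).
$$

By Step 1, each trajectory from $Q''$ has phase within $\delta$ of $\theta_1+6j$ at time $S$. Since $X$ is bounded, its direction is then within $O(\delta)$ of $\omega^*$.

Its phase has increased by at least $6j-1$. As both radii are at most 2, this gives $S\ge j$ and $\int_0^S\rho_i\ge j$. Consequently,

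$$
|1-\rho_i(S)|=|1-\rho_i(0)|\exp\Big(-\int_0^S\rho_i\Big)\le\delta,\qquad |v(S)|\le2e^{-S}\le\delta.
$$

Thus $Q''$ is carried to within $C_0\delta$ of $(1,\omega^*,0)$. By Step 1, it contains a ball of radius $cr$. ∎

### B.4 Proof of Lemma 5.1

Choose distinct unit vectors $\omega_1,\dots,\omega_J$. First apply a map $z\mapsto\bar a+\sigma z$, with $\sigma>0$ small enough to send $\{|z|\le3\}$ into $\operatorname{int}\Delta$. Then apply a smooth diffeomorphism, compactly supported in $\operatorname{int}\Delta$, that sends the image of $(1,\omega_i,0)$ to $\pi_i$ for every $i$. Such a diffeomorphism exists for any two equally long lists of distinct points in a connected open set of dimension at least two.

Call the composite $\Theta$, and let $G$ be the pushforward of $G_1$ under $\Theta$. The map $\Theta$ is smooth, and affine outside a compact set. Hence $G$ is globally Lipschitz and has property 1.

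Let $\phi^1$ be the flow of $G_1$. There is a fixed time $s_0$ such that $\phi^1_{s_0}\circ\Theta^{-1}$ sends $\{|z|\le3\}$ into $\mathcal D$. This map is a bi-Lipschitz homeomorphism of $\mathbb R^n$. Both it and its inverse therefore send each ball onto a set containing a ball of comparable radius.

Apply Lemma B.1, with sufficiently small tolerance, to such a ball in the image of $B$. Pull the resulting balls back and add $s_0$ to the time. This gives property 2. ∎

## Appendix C: Analysis of the Transformer

### C.1 The readout is well defined

Regard (3) as a function on the compact set $a\in\Delta$, $|b^\ell|\le\mu$. Let $\Lambda$ be the Lipschitz constant of $G$. Take $\eta\le\min(1/L,1/(4\Lambda))$. Then $|z|\le2$, and both $p-z$ and $p-a$ are $O(\eta)$.

If $z\in\mathcal K$, it follows that $p\in\operatorname{int}\Delta$ for sufficiently small $\eta$. If $z\notin\mathcal K$, then

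$$
p=(1-\eta)a+\eta\Big(\bar a+b^L-\eta\sum_{\ell=1}^L b^\ell\Big)\in\operatorname{int}\Delta,
$$

because the point in parentheses is within $2\mu$ of $\bar a$.

By compactness, all token probabilities are bounded below. Their logarithms are therefore Lipschitz and extend to a globally Lipschitz readout $R$. We decrease $\eta$ further so that

$$
\|p-z\|_1\le\epsilon/5,\qquad \|p-a\|_1\le\epsilon/5. \tag{12}
$$

### C.2 Sampling noise as an initial error

Start from any state of length $N$, and put

$$
s_t=\eta\sum_{N<i\le t}\frac1i,\qquad t\ge N.
$$

To cover Remark 5.3 as well, we allow each next-token distribution at length $t$ to differ from the specified one by $t^{-1/2}$ in total variation.

**Lemma C.1.** *For every $t\ge N$,*

$$
\mathbb E\,|\phi_{-s_t}(z_t)-z_N|\le C/\sqrt N.
$$

*Proof.* The averages satisfy

$$
a_{t+1}-a_t=\frac{e(x_{t+1})-a_t}{t+1},\qquad b^\ell_{t+1}-b^\ell_t=\frac{b^{\ell-1}_{t+1}-b^\ell_t}{t+1}.
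$$

In particular, $b^\ell_{t+1}-b^\ell_t=O(1/t)$ for $\ell\ge1$. Summing over $\ell$ and telescoping gives

$$
z_{t+1}-z_t=\frac{e(x_{t+1})+\eta f(x_{t+1})-a_t-\eta b^L_t}{t+1}+O(t^{-2}).
$$

Up to $O(t^{-1/2})$, the conditional mean of $e(x_{t+1})$ is $p_t$, and that of $f(x_{t+1})$ is zero. By (3),

$$
z_{t+1}=z_t+\frac{\eta}{t+1}G(z_t)+\frac{\xi_{t+1}}{t+1}+O(t^{-3/2}),
$$

where the $\xi_t$ are bounded martingale differences.

Put $Z_t=\sum_{i>t}\xi_i/i$. Orthogonality shows that this series converges in $L^2$ and that $\mathbb E|Z_t|\le C/\sqrt t$. For $\tilde z_t=z_t+Z_t$, the martingale increment cancels:

$$
\tilde z_{t+1}=\tilde z_t+\frac{\eta}{t+1}G(z_t)+O(t^{-3/2}).
$$

Since $G$ is Lipschitz and $z_t$ is bounded,

$$
\mathbb E\big|\tilde z_{t+1}-\phi_{\eta/(t+1)}(\tilde z_t)\big|\le C\big(t^{-1}\mathbb E|Z_t|+t^{-3/2}\big)\le Ct^{-3/2}.
$$

The map $\phi_{-s_t}$ has Lipschitz constant at most $e^{\Lambda s_t}\le(t/N)^{1/4}$. Telescoping the sequence $\phi_{-s_t}(\tilde z_t)$ now gives

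$$
\begin{aligned}
\mathbb E|\phi_{-s_t}(z_t)-z_N|
&\le\mathbb E|Z_N|+\Big(\frac tN\Big)^{1/4}\mathbb E|Z_t|+C\sum_{i\ge N}\Big(\frac{i+1}N\Big)^{1/4}i^{-3/2}\\
&\le C/\sqrt N.\qquad∎
\end{aligned}
$$

### C.3 Initial conditions available to the prompt

**Lemma C.2.** *Let $2L\le k\le m$ and $N=k+m$. For every $\mathbf x_0\in\mathcal V^m$ there is a ball $B$ of radius $r=c\lambda\le1$, centered in $\{|z|\le2\}$, with the following property. Each point of $B$ is within $C/\sqrt N$ of the value $z_N$ produced by some prompt of length $k$.*

*Proof.* Use only auxiliary tokens in the prompt. Then

$$
z_N=z^0+\eta\sum_{i\le k}\beta_if(u_i),\qquad \beta_i=\sum_{\ell=1}^L\mathsf M^\ell(N,i).
$$

Here $z^0$ depends only on $\mathbf x_0$ and $k$, and $|z^0|\le2$. Induction on $\ell$ gives $\mathsf M^\ell(N,i)\le(1+\log N)^{\ell-1}/N$. Hence $\max_i\beta_i\le C/\sqrt N$.

We next bound $\beta=\sum_{i\le k}\beta_i$ from below. The matrix $\mathsf M$ is the transition matrix of the chain $t\mapsto\lceil Ut\rceil$, with $U$ uniform on $(0,1)$. After $L$ steps from $N$, this chain is at most $NU_1\cdots U_L+L$. Setting $x=k/(4m)\le(k-L)/N$, we obtain

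$$
\beta\ge\Pr(U_1\cdots U_L\le x)=x\sum_{j=0}^{L-1}\frac{(\log(1/x))^j}{j!}\ge\frac{\lambda}{4(L-1)!}.
$$

Every vector of norm at most $\beta/\sqrt n$ is a nonnegative combination of the vectors $\pm e_j$ with total weight $\beta$. Divide the prompt into $2n$ consecutive, possibly empty, blocks. End each block when the partial sum of the $\beta_i$ first reaches the corresponding cumulative weight. Each block then has its desired weight up to an error of $\max_i\beta_i$.

Filling the blocks with the corresponding tokens $j^\pm$ approximates every point within $\eta\mu\beta/\sqrt n$ of $z^0$, with error at most $C/\sqrt N$. Since $\lambda$ is bounded by (4), a sufficiently small $c$ gives the required ball. ∎

### C.4 Proof of Theorem 5.2

If $k\le m^{3/4}$, then $1+\log(m/k)\ge\frac14\log m$. Otherwise, $\lambda\sqrt m\ge m^{1/4}$. By enlarging the constant in the theorem, we may therefore assume that $\lambda\sqrt m$ exceeds any prescribed constant. We may also assume $k\ge2L$ and $m^{-1/2}\le\epsilon/5$.

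Take $B$ and $r$ from Lemma C.2, and take $S$ from Lemma 5.1. Let $t\ge N$ be the first index with $s_t\ge S$, and put $T=t-N+1$. This choice does not depend on the target.

We have $0\le s_t-S\le1/N$ and $s_t\ge\eta\log((t+1)/(N+1))$. Since $r\ge ck/m$,

$$
T\le(N+1)e^{(S+1)/\eta}\le Cm(m/k)^C.
$$

Given $\pi$, choose $i$ with $\|\pi-\pi_i\|_1\le\epsilon/5$. Let $B_i\subset B$ be the ball supplied for $\pi_i$ by Lemma 5.1, and let $z^*$ be its center. Choose a prompt with $|z_N-z^*|\le C/\sqrt N$.

By Lemma C.1 and the identity $\phi_{-S}=\phi_{s_t-S}\circ\phi_{-s_t}$,

$$
\mathbb E|\phi_{-S}(z_t)-z^*|\le C/\sqrt N.
$$

The radius of $B_i$ is at least $c\lambda$. Markov's inequality gives

$$
\Pr\big(\phi_{-S}(z_t)\notin B_i\big)\le\frac{C}{\lambda\sqrt m}\le\epsilon/5.
$$

Outside this event, $\|z_t-\pi_i\|_1\le\epsilon/5$. Together with (12), this yields $\|p_t-\pi\|_1\le3\epsilon/5$.

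The specified next-token distribution is within $\|p_t-\pi\|_1$ of $\pi$ in total variation. The perturbation allowed in Lemma C.1 adds at most $\epsilon/5$. Averaging over the chain of thought shows that the law of $y_T$ is within $\epsilon$ of $\pi$.

For $T=1$, use a prompt of $k'$ answer tokens whose frequencies approximate $\pi$. Then $\|a_{k'+m}-\pi\|_1\le(2m+n)/k'$. By (12), a length $k'=O(m)$ suffices. ∎

### C.5 Proof of Remark 5.3

Let $K$ be an $\ell_1$-Lipschitz constant for the logits $R_y$. Take an $\ell_1$-net $\mathcal N$ of their compact domain with mesh $W^{-1/2}/(2K)$ and size $W^{O(1)}$. Define

$$
\hat R_y(h)=\min_{h'\in\mathcal N}\big(R_y(h')+K\|h-h'\|_1\big).
$$

This function is $K$-Lipschitz and is within $W^{-1/2}$ of $R_y$ on the domain. Absolute values and pairwise minima each use a constant number of ReLU units, so it is computed by a network of size $W^{O(1)}$.

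For $t\le W$, the resulting token distributions are within the perturbation allowed in Lemma C.1. For the analysis, continue with the exact readout after length $W$. The proof of Theorem 5.2 then applies unchanged. The constants in Theorem 4.1 depend only on the architecture and on bounds and Lipschitz constants, all of which are uniform in $W$. ∎
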